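\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{prf}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{frontmatter}

\title{A fully polynomial approximation scheme for fixed-rank ($-$1,1)-quadratic fractional optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimization of $(x^TAx+\alpha)/(x^TBx+\beta)$ over $\{-1,1\}^n$ when $A$ and $B$ have fixed ranks $r_a$ and $r_b$ and the optimal value is nonnegative. Yang and Xia solved this problem in polynomial time under a sign condition on the diagonal of each matrix. We show that the two conditions play different roles. Without the condition on $A$, approximation within a factor $2^n$ is NP-hard. Without the condition on $B$, which fails for the normalized cut, the problem is NP-hard, but a $(1+\varepsilon)$-approximate solution can be found with $(n/\varepsilon)^{O(r_a+r_b+1)}$ arithmetic operations. Under the Exponential Time Hypothesis the exponent cannot be sublinear in the rank. The scheme extends to linear terms, a cardinality constraint and sums of a fixed number of ratios. It also solves integer ($-$1,1)-quadratic programs of fixed rank exactly, in time polynomial in the input length and the largest positive diagonal entry.
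\end{abstract}

\end{frontmatter}

\section{Introduction}
Our subject is the fractional program
\begin{eqnarray*}
{\rm (P)}~~&\min& \frac{x^TAx+\alpha}{x^TBx+\beta} \\
&{\rm s.t.}& x\in\{-1,1\}^n,
\end{eqnarray*}
with symmetric $A,B\in\R^{n\times n}$ and a denominator that is positive on $\{-1,1\}^n$. Let $\delta^*$ be its optimal value. Yang and Xia \cite{YX} worked under five hypotheses:
\begin{itemize}
\item[(H1)] the rank of $A$ is at most a fixed integer $r_a$;
\item[(H2)] the rank of $B$ is at most a fixed integer $r_b$;
\item[(H3)] $A_{ii}\le 0$ for all $i$;
\item[(H4)] $B_{ii}\ge 0$ for all $i$;
\item[(H5)] $\delta^*\ge 0$.
\end{itemize}

\begin{proposition}[\cite{YX}]\label{propYX}
Under {\rm (H1)--(H5)}, with the spectral decompositions of $A$ and $B$ given, {\rm (P)} is solvable in time $O(n^{r_a+r_b+1}\log^2n)$. It remains polynomially solvable if $O(\log n)$ diagonal entries violate {\rm (H3)} or {\rm (H4)}.
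\end{proposition}

A motivating application in \cite{YX} is the normalized cut of Shi and Malik \cite{SM}. Let $e$ be the all-ones vector, and let $W$ be a symmetric matrix of nonnegative weights with degrees $d=We>0$. The normalized cut of $x\ne\pm e$ is
\begin{equation}\label{ncut}
(d^Te)\,\frac{e^TWe-x^TWx}{(d^Te)^2-(d^Tx)^2}.
\end{equation}
If $W$ has fixed rank, four of the five hypotheses hold. However, $B=-dd^T$, so every diagonal entry violates (H4). This leads us to ask which hypotheses can be dropped if a relative error $\varepsilon$ is accepted.

We prove that (H4) can be dropped, and that none of the other four can unless ${\rm P}={\rm NP}$. More generally, we give a fully polynomial time approximation scheme (FPTAS) for
\begin{eqnarray*}
{\rm (SP)}~~&\min& \sum_{j=1}^q\frac{N_j(x)}{D_j(x)} \\
&{\rm s.t.}& x\in\{-1,1\}^n,\quad e^Tx\in K,\quad D_1(x),\dots,D_q(x)>0.
\end{eqnarray*}
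Here $q$ is fixed, $K\subseteq\{-n,\dots,n\}$ is given, and
\[
N_j(x)=x^TA_jx+a_j^Tx+\alpha_j,\qquad D_j(x)=x^TB_jx+b_j^Tx+\beta_j
\]
are nonnegative on $\{-1,1\}^n$. All the matrices are symmetric and of fixed rank, and only the $A_j$ need a sign condition (Theorem \ref{thmSP}).

\subsection{Earlier work on quadratic and fractional problems of fixed rank}
With a constant denominator, (P) becomes
\[
{\rm (QP)}\qquad \min\left\{x^TQx:\ x\in\{-1,1\}^n\right\}.
\]
Allemand et al.\ \cite{AFLS} solved (QP) for negative semidefinite $Q$ of fixed rank by listing the vertices of a zonotope. Ben-Ameur and Neto treated a larger class.

\begin{proposition}[\cite{BN}]\label{propBN}
If $Q$ is given by its spectral decomposition and has fixed rank and $O(\log n)$ positive diagonal entries, then {\rm (QP)} is polynomially solvable.
\end{proposition}

For an arbitrary diagonal, (QP) is NP-hard at rank one. \c{C}ela, Klinz and Meyer \cite{CKM} gave a pseudopolynomial algorithm for fixed rank, together with further polynomial cases. Theorem \ref{thmQP} below shows that only one number, the largest positive diagonal entry, has to be small.

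The known approximation methods do not seem to reach (P). Methods with an additive error proportional to a norm of the data, such as \cite{AHRS}, do not control a ratio whose two terms may be exponentially smaller than that norm. Relative errors are obtained from the approximate Pareto sets of Papadimitriou and Yannakakis \cite{PY}. Mittal and Schulz \cite{MS} used these sets to derive an FPTAS for a class of monotone functions of a fixed number of linear forms with nonnegative coefficients, including sums of linear ratios. Elbassioni and Nguyen \cite{EN} gave schemes for quadratic problems whose matrices have nonnegative factorizations of fixed size. Nonnegative coefficients exclude cancellation, whereas cancellation is present already in the numerator $\alpha-\|Vx\|^2$. For cut problems, Guruswami and Sinop \cite{GS} gave schemes for graphs with few small Laplacian eigenvalues. That class is wider than the graphs of fixed rank, but their running time is exponential in $1/\varepsilon$.

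Our algorithm is a dynamic program that discards similar partial solutions, in the manner of Ibarra and Kim \cite{IK}. The new ingredient is Lemma \ref{lemH}. It shows that (H3) makes the numerator stable, in relative terms, under moves that are small compared with the distance to the boundary of a zonotope. The denominators are handled by a coreset construction that goes back to Edwards and Varadarajan \cite{EV}.

Section 2 develops these tools, presents the algorithm, and proves the approximation and hardness results. Section 3 concludes.

\section{An approximation scheme for {\rm (P)}}
Throughout, $n\ge2$ and $0<\varepsilon,\eta\le1$. The running times of our algorithms count arithmetic operations and comparisons. For rational input, every number we compute has polynomial length, because it is obtained by linear algebra directly from the input and a bounded number of sign vectors. The degree of a ``polynomial'' bound may depend on the fixed parameters. The notation $X^{O(r)}$ means $c(r)X^{Cr}$ with an absolute constant $C$. We use the fact that an arrangement of $h$ hyperplanes in $\R^r$ has $O(h^r)$ faces, which can be listed in time $h^{O(r)}$ \cite{EOS}.

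\subsection{\textbf{Grouping sign vectors by magnitude}}
The first lemma makes our bounds independent of the size of the coefficients. It is a version for seminorms of a lemma of Goemans, published by Radzik \cite{R} and applied to quadratic forms in \cite{YX}.

\begin{lemma}\label{lemG}
Let $\|\cdot\|$ be a seminorm on $\R^p$, $p\ge2$, and let $U\subseteq\{-1,1\}^p$ be sorted by this seminorm. In one pass, $U$ can be cut into $O(\eta^{-1}p\log p)$ groups with disjoint ranges of values, such that $\|w\|\le(1+\eta)\|w'\|$ whenever $w$ and $w'$ lie in the same group.
\end{lemma}
\begin{prf}
The vectors of value zero form one group. Scan the others in increasing order, and open a new group when the value exceeds $1+\eta$ times the first value of the current group.

Take the first member of every $\lceil1/\eta\rceil$-th nonzero group. This gives $w_1,\dots,w_t$ with $\|w_{i+1}\|>2\|w_i\|>0$, so $\|w_i\|>\sum_{l<i}\|w_l\|$. By the triangle inequality, the $2^t$ subset sums of these vectors are distinct. They lie in $\{-t,\dots,t\}^p$. Hence $2^t\le(2t+1)^p$, and $t=O(p\log p)$.
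\end{prf}

\subsection{\textbf{Controlling the numerators}}
Let $V\in\R^{r\times n}$ have columns $v_1,\dots,v_n$. Write $V_k$ for the matrix of its first $k$ columns, and let $Z_k=V_k[-1,1]^k$ be the zonotope they generate.

\begin{definition}
For $\gamma\ge0$, let $\mathcal C(V,\gamma)$ be the set of functions $N:[-1,1]^n\to\R$ such that
\begin{itemize}
\item[{\rm (a)}] $N(z)=N(z')$ whenever $Vz=Vz'$;
\item[{\rm (b)}] $N(z)-\gamma z^Tz$ is concave in each variable separately;
\item[{\rm (c)}] $N\ge0$ on $\{-1,1\}^n$.
\end{itemize}
\end{definition}

A quadratic function $x^TAx+a^Tx+\alpha$ satisfies (a) if the row space of $V$ contains $a^T$ and the rows of $A$. It satisfies (b) if $A_{ii}\le\gamma$ for all $i$.

\begin{definition}
Two vectors $u,u'\in\{-1,1\}^k$ are $\eta$-close if
\[
V_ku'\in(1-\eta)V_ku+\eta Z_k\quad\mbox{and}\quad V_ku\in(1-\eta)V_ku'+\eta Z_k.
\]
\end{definition}

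This is a form of proximity in the Hilbert geometry of $Z_k$, in which distances grow near the boundary. Nets in that geometry have been used to approximate convex bodies \cite{AM}. The next lemma shows that close vectors are interchangeable, whatever values the remaining variables take.

\begin{lemma}\label{lemH}
Let $u,u'\in\{-1,1\}^k$ be $\eta$-close, let $s\in\{-1,1\}^{n-k}$, and let $N\in\mathcal C(V,\gamma)$. Then
\[
N(u',s)+4\gamma\ \ge\ (1-n\eta)\bigl(N(u,s)+4\gamma\bigr).
\]
\end{lemma}
\begin{prf}
Put $\tilde N(z)=N(z)+\gamma\sum_i(1-z_i^2)$. This function is concave in each variable and equals $N$ on $\{-1,1\}^n$. Moving the coordinates to endpoints one at a time shows that $\tilde N\ge0$ on $[-1,1]^n$.

Choose $w\in[-1,1]^k$ with $V_ku'=V_k((1-\eta)u+\eta w)$, and let
\[
z=\bigl((1-\eta)u+\eta w,\ s\bigr).
\]
By (a), $N(u',s)=N(z)$. Now pass from $(u,s)$ to $z$ one coordinate at a time. When $u_i$ is replaced by $(1-\eta)u_i+\eta w_i$, concavity and nonnegativity show that $\tilde N$ keeps at least a fraction $1-\eta$ of its value. Therefore
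\[
\tilde N(z)\ge(1-\eta)^kN(u,s)\ge(1-n\eta)N(u,s).
\]
For $i\le k$ we have $1-z_i^2=(u_i-z_i)(u_i+z_i)\le4\eta$, and for $i>k$ we have $z_i^2=1$. Thus $N(z)\ge(1-n\eta)N(u,s)-4n\eta\gamma$. Adding $4\gamma$ gives the claim.
\end{prf}

Although there are $2^k$ sign vectors, they fall into few classes of close ones.

\begin{lemma}\label{lemP}
Let $1\le k\le n$. Any $U\subseteq\{-1,1\}^k$ can be partitioned into $O\bigl((\eta^{-1}n^3\log n)^r\bigr)$ classes of pairwise $\eta$-close vectors, in time $|U|^2n^{O(r)}$.
\end{lemma}
\begin{prf}
We first replace each $u$ by a fractional point with the same image. For $\lambda\in\R^r$, put $F=\{i\le k:|v_i^T\lambda|\le1\}$, and put $\sigma_i={\rm sign}(v_i^T\lambda)$ for the other $i\le k$. The pair $(F,\sigma)$ is constant on each face of the arrangement of the hyperplanes $v_i^T\lambda=\pm1$. So there are $O(n^r)$ pairs, and we can list them. Each pair defines an affine map $\zeta:\R^k\to\R^k$ by
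\[
\zeta_i(u)=\sigma_i\ \ (i\notin F),\qquad
\zeta_F(u)=V_F^{+}\Bigl(V_ku-\sum_{i\le k,\ i\notin F}\sigma_iv_i\Bigr),
\]
where $V_F^+$ is the pseudoinverse of the matrix with columns $v_i$, $i\in F$. The image of $\zeta$ has dimension at most $r$.

For every $u$, at least one of these maps satisfies
\begin{equation}\label{lift}
\zeta(u)\in[-1,1]^k,\qquad V_k\zeta(u)=V_ku.
\end{equation}
Indeed, let $z$ minimize $\frac12z^Tz$ subject to $z\in[-1,1]^k$ and $V_kz=V_ku$. By the KKT conditions, there is $\lambda$ such that each $z_i$ is the projection of $v_i^T\lambda$ onto $[-1,1]$. For the corresponding pair, $z_F=V_F^T\lambda$ lies in the row space of $V_F$, and hence $z=\zeta(u)$. Assign each $u\in U$ to the first map that satisfies (\ref{lift}).

Consider the vectors assigned to one map $\zeta$. On them, each of the $2k$ functions $1\pm\zeta_i(u)$ is nonnegative, so it equals the absolute value of a linear form in $(1,u)$. Group the vectors by each of these functions, using Lemma \ref{lemG}, and take the common refinement of the $2k$ partitions. The groups are separated by $O(\eta^{-1}n^2\log n)$ thresholds in total. Each threshold defines a hyperplane in the image of $\zeta$, and different classes occupy different faces of this arrangement. Thus each map yields $O((\eta^{-1}n^2\log n)^r)$ classes, which gives the stated total.

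Finally, let $u,u'$ lie in one class, and put $z=\zeta(u)$ and $z'=\zeta(u')$. Then
\[
1\pm z_i'\ \ge\ \frac{1\pm z_i}{1+\eta}\ \ge\ (1-\eta)(1\pm z_i),\qquad i=1,\dots,k.
\]
These inequalities say that $w=(z'-(1-\eta)z)/\eta$ lies in $[-1,1]^k$. By (\ref{lift}), $V_ku'=(1-\eta)V_ku+\eta V_kw$. The same argument applies with $u$ and $u'$ exchanged.
\end{prf}

\subsection{\textbf{Controlling the denominators}}
A denominator such as $(c^Tx)^2$ can change by an arbitrary factor between close vectors. However, we only need to keep the denominators from decreasing. For this purpose we retain several vectors from each class.

The next lemma is a variant of the coresets for covering points by slabs in \cite{EV}. Its proof follows their recursive approach; see also \cite{TWZBF}. The size of those coresets depends on the bit length of the points, and in general it cannot be bounded in terms of the dimension, the accuracy and the number of slabs alone \cite{HP}. In our setting, Lemma \ref{lemG} removes the dependence on the bit length.

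\begin{lemma}\label{lemR}
Fix $m\ge1$ and $q\ge0$. Let $\emptyset\ne U\subseteq\{-1,1\}^k$ with $1\le k\le n$, and let $\varphi_1,\dots,\varphi_q:\R^k\to\R^m$ have polynomial components of degree at most two. In time polynomial in $|U|$, $n$ and $1/\eta$, one can find $R_q(U)\subseteq U$, of size polynomial in $n$ and $1/\eta$, with the following property. For all $u\in U$ and $\psi_1,\dots,\psi_q\in\R^m$, some $u'\in R_q(U)$ satisfies
\begin{equation}\label{rep}
|\psi_j^T\varphi_j(u')|\ge(1-\eta)\,|\psi_j^T\varphi_j(u)|,\qquad j=1,\dots,q.
\end{equation}
For $q\le1$, the size is $(n/\eta)^{O(m)}$ and the time is $|U|^2(n/\eta)^{O(m)}$.
\end{lemma}
\begin{prf}
We use induction on $q$. Let $R_0(U)$ consist of any one element of $U$. For $q\ge1$, write $\varphi=\varphi_q$, and let $R_{q-1}$ refer to $\varphi_1,\dots,\varphi_{q-1}$.

We define a recursive procedure. A call receives a set $U'\subseteq U$ and nonzero, pairwise orthogonal vectors $p_1,\dots,p_t\in\R^m$. The first call has $U'=U$ and $t=0$. Within a call, write
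\[
\varphi(u)=\sum_{i=1}^t\mu_i(u)p_i+\pi(u),\qquad \pi(u)\perp p_1,\dots,p_t.
\]
We shall maintain $|\mu_i(u)|\le2$ for all $u\in U'$ and $i\le t$. The call forms groups of two types.
\begin{itemize}
\item[(I)] The vectors $u\in U'$ with $\pi(u)\ne0$ are grouped so that the Euclidean norm $\|\pi(u)\|$ varies by a factor of at most $2$ in each group. For each group $G$ and each $u'\in R_{q-1}(G)$, we output $u'$ and make a new call with $G$ and $p_1,\dots,p_t,\pi(u')$.
\item[(II)] The vectors $u\in U'$ with $\pi(u)=0$ are grouped by cutting the range $[-2,2]^t$ of $(\mu_1,\dots,\mu_t)$ into boxes of side at most $3^{-m}\eta$. For each group $G$, we output $R_{q-1}(G)$.
\end{itemize}
Let $R_q(U)$ be the set of all outputs. In a new call, the earlier coefficients are unchanged and $|\mu_{t+1}(u)|\le\|\pi(u)\|/\|\pi(u')\|\le2$, as required.

The quantity $\|\pi(u)\|$ is a seminorm of the vector $(1,u)\otimes(1,u)\in\{-1,1\}^{(k+1)^2}$. By Lemma \ref{lemG}, a call has $O(n^2\log n)$ groups of type (I), and they can be found by comparing squared norms. It has $O(\eta^{-m})$ groups of type (II). Since $t\le m$ in every call, the bounds on size and time follow by induction on $q$. For $q=1$ there are $O((n^2\log n)^m)$ calls, which gives the explicit bounds.

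To prove (\ref{rep}), fix $u$ and $\psi_1,\dots,\psi_q$. Put $\psi=\psi_q$ and $\theta=|\psi^T\varphi(u)|$. Among the calls that satisfy
\begin{equation}\label{inv}
u\in U',\qquad |\psi^Tp_i|\le3^{i-1}\theta\quad(i=1,\dots,t),
\end{equation}
choose one with $t$ largest. This is possible because the first call satisfies (\ref{inv}). Let $G$ be its group containing $u$. By induction, some $u'\in R_{q-1}(G)$ satisfies (\ref{rep}) for $j<q$. We check that it also does so for $j=q$.

If $G$ has type (II), then
\[
|\psi^T(\varphi(u')-\varphi(u))|\le3^{-m}\eta\sum_{i=1}^t3^{i-1}\theta\le\eta\theta,
\]
which suffices. If $G$ has type (I) and $|\psi^T\varphi(u')|<\theta$, then
\[
|\psi^T\pi(u')|\le\theta+2\sum_{i=1}^t3^{i-1}\theta=3^t\theta.
\]
The call made with $G$ and $\pi(u')$ would then satisfy (\ref{inv}), contrary to the choice of $t$. Hence $|\psi^T\varphi(u')|\ge\theta$.
\end{prf}

To apply the lemma, suppose that $B_j$ has rank at most $r$. Its block with rows $k+1,\dots,n$ and columns $1,\dots,k$ can be written as $H_{jk}^TL_{jk}$, where both factors have $r$ rows. For $u\in\R^k$ and $s\in\R^{n-k}$ we obtain
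\begin{equation}\label{fact}
D_j(u,s)=\psi_{jk}(s)^T\varphi_{jk}(u),
\end{equation}
with the following vectors in $\R^{r+2}$:
\[
\varphi_{jk}(u)=\bigl(D_j(u,0),\ L_{jk}u,\ 1\bigr),\qquad
\psi_{jk}(s)=\bigl(1,\ 2H_{jk}s,\ D_j(0,s)-\beta_j\bigr).
\]

\subsection{\textbf{The algorithm and its computational complexity}}
Algorithm \ref{alg} assigns the variables one at a time and shortens the list of partial assignments after each step. It sees the numerators only through $V$.

\begin{algorithm}[ht]
\caption{Construction of a set of candidate solutions.}\label{alg}
\textbf{Input:} $V\in\R^{r\times n}$, quadratic functions $D_1,\dots,D_q$ with ${\rm rank}(B_j)\le r$, and $\varepsilon$.\\
\textbf{Output:} A set $Y\subseteq\{-1,1\}^n$.
\begin{algorithmic}[1]
\State $\eta\leftarrow\varepsilon/(8n^2)$, and $Y_0\leftarrow\{\mbox{the empty vector}\}$
\For{$k=1,\dots,n$}
\State partition $Y_{k-1}\times\{-1,1\}$ by Lemma \ref{lemP}
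\State split each class further according to the value of $e^Tu$
\State for each class $G$, find $R_q(G)$ by Lemma \ref{lemR} with $\varphi_{1k},\dots,\varphi_{qk}$
\State $Y_k\leftarrow\bigcup_GR_q(G)$
\EndFor
\State \textbf{return} $Y=Y_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmY}
For fixed $r\ge1$ and $q\ge0$, Algorithm \ref{alg} runs in time polynomial in $n$ and $1/\varepsilon$. For $q\le1$ the time is $(n/\varepsilon)^{O(r)}$. For every $x\in\{-1,1\}^n$ there is $y\in Y$ such that
\begin{itemize}
\item[{\rm (i)}] $e^Ty=e^Tx$;
\item[{\rm (ii)}] $|N(y)-N(x)|\le\varepsilon\,(N(x)+\gamma)$ for all $\gamma\ge0$ and all $N\in\mathcal C(V,\gamma)$;
\item[{\rm (iii)}] $|D_j(y)|\ge(1-\varepsilon)\,|D_j(x)|$ for $j=1,\dots,q$.
\end{itemize}
\end{theorem}
\begin{prf}
Line 4 multiplies the number of classes by at most $n+1$. Hence Lemmas \ref{lemP} and \ref{lemR}, with $m=r+2$, give a polynomial bound on $|Y_k|$ that does not depend on $|Y_{k-1}|$. For $q\le1$ this bound is $(n/\varepsilon)^{O(r)}$. The running times follow.

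Given $x$, we construct points $x^k=(y^k,x_{k+1},\dots,x_n)$ with $y^k\in Y_k$, starting from $x^0=x$. At step $k$, put $u=(y^{k-1},x_k)$ and $s=(x_{k+1},\dots,x_n)$, so that $x^{k-1}=(u,s)$. Let $G$ be the class of $u$. Take for $y^k$ the element of $R_q(G)$ that Lemma \ref{lemR} provides for $u$ and the vectors $\psi_j=\psi_{jk}(s)$. By line 4 and (\ref{fact}),
\[
e^Tx^k=e^Tx^{k-1},\qquad |D_j(x^k)|\ge(1-\eta)\,|D_j(x^{k-1})|.
\]
Thus $y=x^n$ satisfies (i) and (iii).

Now let $N\in\mathcal C(V,\gamma)$ and $M=N+4\gamma$. Since $u$ and $y^k$ are $\eta$-close, Lemma \ref{lemH} shows that each of $M(x^k)$ and $M(x^{k-1})$ is at least $1-n\eta$ times the other. As $(1-n\eta)^n\ge1-\varepsilon/8$, we get
\[
(1-\varepsilon/8)\,M(x)\le M(y)\le\frac{M(x)}{1-\varepsilon/8}\le(1+\varepsilon/4)\,M(x).
\]
So $|N(y)-N(x)|\le\frac{\varepsilon}{4}(N(x)+4\gamma)$, which implies (ii).
\end{prf}

\subsection{\textbf{Approximable and polynomially solvable cases}}
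We can now prove the main result.

\begin{theorem}\label{thmSP}
Fix $q$, $r_a$ and $r_b$. In {\rm (SP)}, suppose that all $N_j$ and $D_j$ are nonnegative on $\{-1,1\}^n$, that ${\rm rank}(A_j)\le r_a$ and ${\rm rank}(B_j)\le r_b$, and that each $A_j$ has a nonpositive diagonal.
\begin{itemize}
\item[{\rm (a)}] In time polynomial in $n$ and $1/\varepsilon$, one can detect infeasibility or find a feasible point whose value is at most $1+\varepsilon$ times the optimum. The same holds when the sum of the ratios is replaced by their maximum.
\item[{\rm (b)}] For $q=1$ the time is $(n/\varepsilon)^{O(r_a+r_b+1)}$. In particular, this bound applies to {\rm (P)} under {\rm (H1)}, {\rm (H2)}, {\rm (H3)} and {\rm (H5)}.
\item[{\rm (c)}] Part {\rm (a)} remains true if the $A_j$ have $O(\log n)$ positive diagonal entries.
\end{itemize}
\end{theorem}
\begin{prf}
Let $r=q(r_a+1)+r_b$. Choose $V\in\R^{r\times n}$ whose row space contains every $a_j^T$ and the rows of every $A_j$. Then $N_j\in\mathcal C(V,0)$ for all $j$. Run Algorithm \ref{alg} with accuracy $\varepsilon/3$, and return the best feasible point of $Y$, if there is one.

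Suppose that $x$ is optimal, and let $y$ be given by Theorem \ref{thmY}. By (i) and (iii), $y$ is feasible. By (ii) and (iii),
\[
\frac{N_j(y)}{D_j(y)}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\cdot\frac{N_j(x)}{D_j(x)}\le(1+\varepsilon)\frac{N_j(x)}{D_j(x)},\qquad j=1,\dots,q.
\]
This proves (a) and (b). For (c), fix the $O(\log n)$ exceptional variables in all possible ways, and shift $K$ accordingly. This gives polynomially many instances that satisfy the assumptions of (a).
\end{prf}

\begin{corollary}\label{corcut}
Let $W$ and $W'$ be symmetric, entrywise nonnegative matrices of fixed rank. There is an FPTAS for the normalized cut, the conductance and the minimum bisection of $W$, and for the sparsest cut with capacities $W$ and demands $W'$. The bisection returned has exactly equal sides.
\end{corollary}
\begin{prf}
Each numerator is a positive multiple of the cut weight $(e^TWe-x^TWx)/4$. This function is nonnegative on $\{-1,1\}^n$, and its matrix has a nonpositive diagonal. For the normalized cut, use (\ref{ncut}). The conductance is the maximum of two ratios with denominators $d^T(e\pm x)/2$. For the bisection, take $D_1=1$ and $K=\{0\}$. For the sparsest cut, let $D_1$ be the cut weight in $W'$.
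\end{prf}

Without any sign condition, Theorem \ref{thmY} gives an error that depends on the diagonal alone.

\begin{theorem}\label{thmQP}
Let $Q$ be symmetric of rank at most $r$, where $r\ge1$ is fixed. Put $\gamma=\max\{0,Q_{11},\dots,Q_{nn}\}$, and let $\nu$ be the optimal value of {\rm (QP)}. A point $y\in\{-1,1\}^n$ with
\[
y^TQy\le\nu+\varepsilon\gamma
\]
can be found in time $(n/\varepsilon)^{O(r)}$. If $Q$ is an integer matrix, {\rm (QP)} can be solved exactly in time $(n(\gamma+1))^{O(r)}$, however large the other entries are.
\end{theorem}
\begin{prf}
Let the rows of $V$ span the row space of $Q$. Run Algorithm \ref{alg} with $q=0$, and return the best point of $Y$. The function $x^TQx-\nu$ belongs to $\mathcal C(V,\gamma)$ and vanishes at an optimal point. So Theorem \ref{thmY}(ii) gives the bound. For integer $Q$, take $\varepsilon=1/(\gamma+1)$. The error is then a nonnegative integer smaller than one.
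\end{prf}

\begin{remark}
For {\rm (P)}, let the row space of $V$ contain the rows of both $A$ and $B$. Suppose that $A-\delta^*B$ has a nonpositive diagonal, as it does under {\rm (H3)--(H5)}. Then $x^T(A-\delta^*B)x+\alpha-\delta^*\beta$ belongs to $\mathcal C(V,0)$ and vanishes at an optimal point. By Theorem \ref{thmY}{\rm (ii)}, $Y$ contains an exact optimum. So the algorithm is exact under {\rm (H1)--(H5)}, although Proposition \ref{propYX} has a smaller exponent in that case.
\end{remark}

\subsection{\textbf{Limits of approximability}}
We first show that exact solution is hard without (H4), and that each of the other hypotheses is needed for an approximation scheme. We use the NP-complete partition problem \cite{GJ}: given a positive integer vector $c$, decide whether $c^Tx=0$ for some $x\in\{-1,1\}^n$.

\begin{proposition}\label{prophard}
Remove one of {\rm (H1)--(H5)} and keep the other four.
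\begin{itemize}
\item[{\rm (a)}] Without {\rm (H4)}, problem {\rm (P)} is NP-hard. So is the normalized cut problem for nonnegative matrices of rank two.
\item[{\rm (b)}] Without {\rm (H1)}, {\rm (H3)} or {\rm (H5)}, it is NP-hard to find a point whose value is within a factor $2^n$ of $\delta^*$.
\item[{\rm (c)}] Without {\rm (H2)}, there is no polynomial time approximation scheme unless ${\rm P}={\rm NP}$.
\end{itemize}
\end{proposition}
\begin{prf}
(a) Take $A=0$, $\alpha=1$, $B=-cc^T$ and $\beta=(c^Te)^2+1$. Then $\delta^*=1/\beta$ exactly when a partition exists.

For the normalized cut, let $f=(c/c^Te,0,0)$ and $g=(0,\dots,0,\frac12,\frac12)$ in $\R^{n+2}$, and let $W=fg^T+gf^T$. Consider a nonempty proper vertex set with $f$-weight $s$ and $g$-weight $t$. Its cut weight is $s+t-2st$, and its volume is $s+t$ out of a total of $2$. Its normalized cut is therefore
\[
1+\frac{(s-t)^2}{(s+t)(2-s-t)}.
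\]
This equals $1$ exactly when $s=t=\frac12$, which is attainable exactly when a partition exists.

(b) Let $h(x)=2^n(c^Tx)^2+1$. It equals $1$ at a partition and exceeds $2^n$ elsewhere. Without (H3), minimize $h(x)/1$ with $A=2^ncc^T$. Without (H1), minimize the same function after moving the diagonal of $A$ into $\alpha$. Without (H5), minimize $-1/h(x)$ with $A=0$ and $B=2^ncc^T$.

(c) Take $A=0$ and $\alpha=\beta=1$, and let $B$ be the Laplacian of a graph. The denominator is one plus four times the size of the cut. A scheme for (P) would thus give one for the maximum cut problem, which is impossible unless ${\rm P}={\rm NP}$ \cite{H}.
\end{prf}

\begin{remark}
In \cite{YX}, {\rm (H5)} is introduced as a normalization, obtained by adding a constant to the ratio. That operation adds a multiple of $B$ to $A$ and can destroy {\rm (H3)}. Proposition \ref{prophard}{\rm (b)} shows that {\rm (H5)} has to be kept as a hypothesis in Proposition \ref{propYX}.
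\end{remark}

Finally, we consider the exponent in Theorem \ref{thmSP}(b). Das et al.\ \cite{D} proved the following under the Exponential Time Hypothesis (ETH). The Euclidean norm cannot be maximized over a zonotope in $\R^r$, given by rational generators, in time $\rho(r)\ell^{o(r)}$. Here $\ell$ is the input length and $\rho$ is any computable function.

\begin{proposition}
Under ETH, no algorithm finds a $2$-approximate solution of {\rm (P)} in $\rho(r_a)\ell^{o(r_a)}$ bit operations, even if $A\preceq0$, $B=0$ and $\delta^*\ge0$.
\end{proposition}
\begin{prf}
After scaling, a zonotope in $\R^r$ has the form $g+G[-1,1]^n$ with integer data. Its largest squared norm is the maximum $p^*$ of $p(x)=\|(g,G)x\|^2$ over $\{-1,1\}^{n+1}$.

For any $\alpha\ge p^*$, minimizing $\alpha-p(x)$ is an instance of the stated kind with $r_a=r$. A $2$-approximate solution $y$ satisfies $p^*-p(y)\le\alpha-p^*$. Hence $\alpha'=(\alpha+p(y))/2$ satisfies
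\[
0\le\alpha'-p^*\le(\alpha-p^*)/2.
\]
Start from an upper bound $\alpha$ of polynomial length, and repeatedly replace $\alpha$ by $\alpha'$. After polynomially many rounds, $\alpha-p^*<1$. Since $p$ takes integer values, the next $y$ is an exact maximizer. This contradicts the result of \cite{D}.
\end{prf}

\section{Conclusion}
Of the five hypotheses under which Yang and Xia solved (P), the sign condition on the denominator is the only one that an approximation scheme can do without, unless ${\rm P}={\rm NP}$. When it is dropped, (P) is NP-hard but has an FPTAS with $(n/\varepsilon)^{O(r_a+r_b+1)}$ arithmetic operations. The method also covers linear terms, a cardinality constraint and a fixed number of ratios, and therefore the normalized cut of a nonnegative matrix of fixed rank. We have not tried to minimize the constant in the exponent. It would also be of interest to determine the best approximation factor for (P) when the numerator satisfies (H1), (H3) and (H5) and the denominator is convex of arbitrary rank.

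\end{document}
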